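# OPTIMAL TRANSMISSION CONDITIONS AND AN ACCELERATION BARRIER FOR ASYNCHRONOUS NONOVERLAPPING SCHWARZ METHODS FOR POISSON'S EQUATION IN A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson's equation in a square is discretized by the cell-centered five-point scheme and split into $p\times p$ nonoverlapping subdomains of $n\times n$ cells, $p\ge3$. We study stationary linear Schwarz methods with arbitrary transmission operators between subdomains that share a side. The asynchronous model is the standard one, in which delays may be unbounded and data may be used out of order. We determine the smallest worst-case convergence factor $\rho_*$ of such a method. It is attained by the Steklov–Poincaré operators of the universal cover of the decomposition, and $1/(1-\rho_*)$ is of exact order $p^2\log\ell+\ell$, where $\ell=3+\log n$. We also prove that a method of this class which converges for all asynchronous schedules is slow even when it is run synchronously. For fixed $n$, any geometric error bound for it with a prefactor polynomial in $p$ must allow at least order $p^2/\log p$ iterations per halving of the error. For a synchronous Robin method, $O(p)$ iterations suffice.

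**Key words.** asynchronous iterations, optimized Schwarz methods, cross points, optimal transmission conditions, lower bounds

**AMS subject classifications.** 65F10, 65N22, 65N55

## 1. Introduction

On very large parallel computers one would like a solver that needs few iterations and never makes a processor wait. Asynchronous optimized Schwarz methods aim at both properties. The transmission conditions, of the form $\partial/\partial\nu+\Lambda$, are tuned for fast convergence, and each processor iterates with whatever data it has received. We ask how far these two aims are compatible when the decomposition has cross points.

For one-way decompositions, asynchronous convergence was analyzed in [6, 14]. In [11], Garay, Magoulès, and Szyld treated overlapping decompositions with cross points, and proved convergence under spectral hypotheses on an infinite matrix. They checked the asynchronous hypotheses numerically for $2\times2$ subdomains and noted that this verification does not extend to larger arrays. They also found empirically that the best synchronous Robin parameter, multiplied by the subdomain width, is about $8.9p^{-1.08}$ for $p\times p$ subdomains.

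A parameter of order $1/p$ lowers the iteration count from order $p^2$ to order $p$; see Proposition 7.5. Two questions therefore arise from [11]. Which transmission conditions are best for asynchronous iterations? Can any of them keep this acceleration and still converge for all delays?

For synchronous iterations on strips, the best operators are the Steklov–Poincaré operators of the exterior of each subdomain [16]. An optimal method for general decompositions, which uses global communication, is given in [10]. For asynchronous iterations, it was found in [4] that the condition of Chazan and Miranker [3] can fail for the second order Richardson method with optimal parameters. A loss of acceleration was observed experimentally for Anderson's method in [5]. These findings concern particular methods. We know of no earlier bound that holds for all transmission operators.

We answer both questions for the cell-centered five-point scheme on $p\times p$ nonoverlapping square subdomains, with $p\ge3$. The methods considered are linear and stationary, and they exchange data across the sides of the subdomains. The operators $\Lambda$ may be dense, nonsymmetric, different on every side, and dependent on $p$ and on $n=H/h$. Here $H$ is the subdomain width and $h$ the mesh size. With $\ell=3+\log n$, our results are as follows.

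1. The smallest worst-case asynchronous convergence factor $\rho_*$ is attained by the Steklov–Poincaré operators of the *universal cover* of the decomposition, a surface that winds infinitely often around each cross point (Theorem 5.1).
2. Uniformly in $p$ and $n$, the quantity $1/(1-\rho_*)$ is of order $p^2\log\ell+\ell$ (Theorem 6.1).
3. Fix $n$. If a method converges for all asynchronous schedules, then any geometric bound for its *synchronous* error, with a prefactor polynomial in $p$, must allow at least order $p^2/\log p$ iterations per halving (Corollary 7.4). Theorem 7.1 gives a version with explicit dependence on $n$.

The third result is the main one. It shows that, in this class, no choice of transmission operators reconciles acceleration with unconditional asynchronous convergence.

Several of our tools come from other fields. That a local algorithm cannot distinguish a graph from its covers goes back to [1], and was used for quadratic minimization in [18]. The optimal iteration turns out to be a stationary block form of Gaussian belief propagation. Its convergence for diagonally dominant and related matrices is known [7, 15, 20], so the new points here are its optimality and its rate. Identity (4.5) is of the Ihara–Bass type [2, 19]. We also use Fomin's determinant identity [8].

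Our asynchronous results concern the worst admissible schedule. They do not address random or bounded delays, execution times, or overlaps that contain the cross points. The longer proofs are given in three appendices.

## 2. Formulation of the problem

We consider $-\Delta u=f$ in a square $\Omega$ with Dirichlet boundary conditions. Since only errors are studied, all data are set to zero. We measure lengths in units of $h$, so that $\Omega=[0,pn]^2$ consists of $p^2$ squares $\Omega_i$ of side $n$. Throughout, $p\ge3$, $n\ge1$, and $c,C$ denote positive absolute constants.

The *nodes* of $\Omega_i$ are its $n^2$ cell centers and the $4n$ midpoints of the cell faces on $\partial\Omega_i$. Adjacent centers in $\Omega_i$ are joined by a *link* of weight 1. Each side node $x$ is joined to the adjacent center $x'$ by a link of weight 2. Grid functions vanish on $\partial\Omega$. The energy $\mathcal E_i(U)$ is the weighted sum of the squared differences of $U$ over the links of $\Omega_i$. A function is *harmonic* at a node if it equals the weighted mean of its values at the linked nodes. Eliminating the side nodes gives the usual cell-centered five-point scheme.

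Let $G$ be the graph whose vertices are the subdomains, with $i,j$ adjacent if they share a side $\Gamma_{ij}$. After a local solve, the error $U_i$ in $\Omega_i$ is harmonic at the cell centers. It is thus determined by the vector $u_i\in Y_i$ of its values on the interfaces of $\Omega_i$. Put
$$Y=\prod_iY_i,\qquad N=\dim Y=4p(p-1)n .$$
For a directed edge $e=(j\to i)$, let $u_e\in\mathbb R^n$ be the part of $u_i$ on $\Gamma_{ij}$, and let $\bar e$ be the reversed edge. We define the exchange operator $\Pi$ and the local Steklov–Poincaré operator $S$ by
$$(\Pi u)_e=u_{\bar e},\qquad (Su)_e(x)=2\big(U_i(x)-U_i(x')\big),\quad x\in\Gamma_{ij}.$$
We call $(Su)_e$ the flux. Let $Y_\pm$ be the eigenspaces of $\Pi$ for the eigenvalues $\pm1$. For a symmetric matrix $X$ we write $X[u]=\langle Xu,u\rangle$. Then $S[u]=\sum_i\mathcal E_i(U_i)$, and comparison with the extension by zero gives $0\le S\le2I$.

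Choose any real $n\times n$ matrices $\Lambda_e$ such that $S+\Lambda$ is invertible, where $\Lambda=\operatorname{diag}(\Lambda_e)$. The Schwarz iteration is
$$(S+\Lambda)u^{k+1}=(\Lambda\Pi-\Pi S)u^k. \tag{2.1}$$
The choice $\Lambda=\alpha I$ is the Robin method of Lions [13]. Our lower bounds use only the following property of (2.1), which relaxed versions of (2.1) also have.

**DEFINITION 2.1.** A block matrix $T=(T_{ij})$ on $Y$ is a *consistent method* if $T_{ij}=0$ unless $j=i$ or $j$ is adjacent to $i$, and if, for each $i$, we have $(Tu)_i=u_i$ whenever
$$u_e=u_{\bar e}\quad\text{and}\quad(Su)_e+(Su)_{\bar e}=0\qquad\text{for all edges }e=(j\to i).$$

## 3. Asynchronous iterations

We use the standard model [9, 11]. At time stamp $k$, the processors in a set $\sigma(k)$ compute
$$u_i^k=\sum_jT_{ij}\,u_j^{\tau^i_j(k)},$$
and the other processors keep their values. A schedule is *admissible* if $\tau_j^i(k)<k$, if $\tau^i_j(k)\to\infty$, and if every processor updates infinitely often. We call $T$ *asynchronously convergent* if $u^k\to0$ for every admissible schedule and every $u^0$.

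To measure speed, we give the initial values *generation* zero. The generation of a computed value is one plus the smallest generation among its inputs. Along an admissible schedule the generations tend to infinity.

A *block maximum norm* is a norm $\|u\|=\max_i\|u_i\|_i$, where the norms on the spaces $Y_i$ are arbitrary. We usually omit the subscript $i$. Define
$$\rho_{\rm as}(T)=\inf\{\|T\|:\ \|\cdot\|\text{ is a block maximum norm}\}.$$
Weighted maximum norms show that $\rho(T)\le\rho_{\rm as}(T)\le\rho(|T|)$, in any bases of the spaces $Y_i$. The next lemma is a block form of the criterion in [3]. It identifies $\rho_{\rm as}$ as the worst-case convergence factor per generation.

**LEMMA 3.1.**

1. *If $\rho_{\rm as}(T)<\theta<1$, then the values of generation $k$ are $O(\theta^k)$, uniformly over all schedules.*
2. *If $\rho(T)<1$, there are an admissible schedule and an initial error such that, for infinitely many $k$, some value of generation at least $k$ has maximum norm at least $\rho_{\rm as}(T)^k/(2N)$.*
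3. *$T$ is asynchronously convergent if and only if $\rho_{\rm as}(T)<1$.*
4. *In that case, let $K$ be the supremum of $\|u^k\|_\infty$ over all $k$, all admissible schedules, and all $\|u^0\|_\infty\le1$. Then $K<\infty$, and some block maximum norm satisfies*
$$\|T\|\le1,\qquad\|u\|\le\|u\|_\infty\le2NK\|u\|. \tag{3.1}$$

*Proof.* Part 1 follows by induction in a norm with $\|T\|\le\theta$.

For a family of sets $\mathcal P_i\subset Y_i$, put $\Phi(\mathcal P)_i=\sum_jT_{ij}\mathcal P_j$. This map commutes with sums of sets and with convex hulls. Let $\mathcal C$ be the family of unit cubes. If $\Phi^k(\mathcal C)\subset\theta^k\mathcal C$, then $\sum_{l<k}\theta^{-l}\Phi^l(\mathcal C)$ is the family of unit balls of a norm with $\|T\|\le\theta$. Hence $\Phi^k(\mathcal C)$ contains a vector of maximum norm at least $\rho_{\rm as}(T)^k$.

Let $x$ be a coordinate vector of $Y$, and start from $u^0=(I-T)^{-1}x$. Perform one synchronous step and put $\mathcal P^0_i=\{u_i^0,(Tu^0)_i\}$. In round $k$, compute all elements of the finite sets $\mathcal P^k=\Phi(\mathcal P^{k-1})$. This schedule is admissible, and $\mathcal P^k-\mathcal P^k=\Phi^k(\{0,\pm x\})$. The convex hulls of these sets, summed over the $N$ choices of $x$, give $\Phi^k(\mathcal C)$. One choice of $x$ therefore proves part 2. Part 3 follows from parts 1 and 2, since the synchronous schedule is admissible.

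In part 4, $K$ is finite by part 1. Let $\mathcal R_i(x)$ be the closure of the set of all values that processor $i$ can hold when $u^0=x$. It contains $x_i$ and $0$. Finite computations can be carried out one after another, so $\Phi(\mathcal R(x))\subset\mathcal R(x)$. The sets $\sum_x\operatorname{conv}(\mathcal R_i(x)-\mathcal R_i(x))$, summed over the coordinate vectors, are the required unit balls. ∎

## 4. Recasting the Schwarz iteration on the universal cover

Let $\mathcal T$ be the universal covering tree of $G$. Its vertices are the nonbacktracking paths in $G$ from a fixed subdomain. For each vertex $v$ over $i$, take a copy $\Omega_v$ of $\Omega_i$, and glue the copies along the edges of $\mathcal T$. Copies of sides on $\partial\Omega$ keep the zero boundary condition. We call the resulting network the *cover*. Going around a cross point now leads through an infinite sequence of distinct squares, which we call a *fan*.

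If $\psi$ is harmonic on the cover, let $\psi|_v\in Y_i$ be its trace on the interfaces of $\Omega_v$. Every consistent method satisfies
$$\psi|_v=\sum_{v'}T_{vv'}\,\psi|_{v'}, \tag{4.1}$$
where $v'$ runs over $v$ and its neighbors, and $T_{vv'}$ is the corresponding block of $T$.

A directed edge $e$ of $\mathcal T$, with interface $\Gamma_e$, cuts the cover into a branch *ahead of* $e$ and a branch *behind* $e$. The former contains the head of $e$. We write $e\to f$ if $f$ starts at the head of $e$ and $f\neq\bar e$.

Truncate the branch ahead of $e$ at depth $R$. Solve the Dirichlet problem with data $y$ on $\Gamma_e$ and zero on the cut sides. For $y\ge0$ these solutions increase with $R$, and they are bounded by $\|y\|_\infty$. By linearity they converge for every $y$ to a harmonic extension $\mathcal H_ey$. Let $L_ey$ be its flux at $\Gamma_e$. Passing to the limit in Dirichlet's principle shows that $L_e$ is symmetric and
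$$L_e[y]=\inf\{\mathcal E(U):\ U\text{ is finitely supported ahead of }e,\ U|_{\Gamma_e}=y\}. \tag{4.2}$$
Passing to the limit also shows that, for $e\to f$, the restriction of $\mathcal H_ey$ to the branch ahead of $f$ is $\mathcal H_f(\mathcal H_ey|_{\Gamma_f})$.

The nodes of $\Gamma_e$ are joined to the physical boundary by disjoint straight grid lines of length at most $pn$. Together with the extension by zero, this gives
$$(pn)^{-1}I\le L_e\le2I. \tag{4.3}$$

All these objects depend only on the projection of $e$ to $G$. We may therefore define on $Y$
$$L=\operatorname{diag}(L_e),\qquad\Lambda_*=\Pi L\Pi,\qquad\Sigma=L+\Lambda_*,\qquad B=S+\Lambda_*,$$
$$(\hat Ty)_f=\sum_{e\to f}(\mathcal H_ey_e)|_{\Gamma_f},\qquad\rho_*=\rho(\hat T).$$
On each side of a subdomain, $\Lambda_*$ is the Steklov–Poincaré operator of the branch beyond that side. Its truncations are obtained recursively by local Schur complements, as in Gaussian belief propagation. The matrix $\hat T$ is nonnegative, and its blocks $\hat T_{fe}$ with $e\to f$ are positive. Let $T_*$ be the method (2.1) with $\Lambda=\Lambda_*$.

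**LEMMA 4.1.** *The matrix $E=I+\Pi\hat T$ is block diagonal with respect to the subdomains, and*
$$B\Pi\hat T=L-S,\qquad E=B^{-1}\Sigma,\qquad T_*=E\hat TE^{-1}. \tag{4.4}$$

*Proof.* On each subdomain, add the functions $\mathcal H_ey_e$ over the edges $e$ that enter it. On $\Gamma_e$, the term $\mathcal H_ey_e$ has value $y_e$ and flux $L_ey_e$. The sum of the other terms has value $(\hat Ty)_{\bar e}$ there. It continues harmonically across $\Gamma_e$ as $\mathcal H_{\bar e}(\hat Ty)_{\bar e}$, so its flux is $-L_{\bar e}(\hat Ty)_{\bar e}$.

Thus the total trace is $Ey$, and $SE=L-\Pi L\hat T$. This is the first identity, and the second follows from it. Finally, $L-S=\Sigma-B$, and $\Sigma$ commutes with $\Pi$. Hence
$$T_*E=B^{-1}\Pi(\Sigma-B)B^{-1}\Sigma=B^{-1}\Sigma\,\Pi B^{-1}(\Sigma-B)=E\hat T.\qquad∎$$

**LEMMA 4.2.** *We have $0<\rho_*<1$. A number $\lambda>0$, $\lambda\ne1$, is an eigenvalue of $\hat T$ if and only if the symmetric matrix*
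$$Q_\lambda=S-\frac{1}{1-\lambda^2}(I-\lambda\Pi)L(I-\lambda\Pi)$$
*is singular.*

*Proof.* The last statement follows from (4.4), which gives
$$B\Pi(\lambda I-\hat T)=S(I+\lambda\Pi)-(I-\lambda\Pi)L=Q_\lambda(I+\lambda\Pi). \tag{4.5}$$
By the Perron–Frobenius theorem $\rho_*$ is an eigenvalue, and it is positive because $G$ contains a cycle. For $\lambda>1$ the matrix $Q_\lambda$ is positive definite, so $\rho_*\le1$.

If $\hat Ty=y$, then $S(I+\Pi)y=(I-\Pi)Ly$. Multiplication by $(I+\Pi)y$ shows that this element of $Y_+$ has zero energy, so it vanishes. Then $0=\langle(I-\Pi)Ly,y\rangle=2L[y]$, and $y=0$. ∎

From now on, $\varepsilon=1-\rho_*$, and $w\ge0$ is an eigenvector of $\hat T$ for $\rho_*$. We put $u^*=Ew=w+\rho_*\Pi w$ and normalize so that $\|u^*\|_\infty=1$.

**LEMMA 4.3.** *There are nonnegative functions $\psi_e$ and $\psi^v$, harmonic on the whole cover, with the following properties. Ahead of $e$ we have $\psi_e=\mathcal H_ew_e$. If $v$ lies over $i$, then $\psi^v|_v=u_i^*$. If $e$ leads from $v$ to $v'$, then*
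$$\psi^v=\rho_*\psi_e+\psi_{\bar e},\qquad\psi^{v'}-\rho_*\psi^v=(1-\rho_*^2)\psi_e. \tag{4.6}$$

*Proof.* Let $\mathcal D_k$ be the set of edges $f$ from which a chain $f\to\cdots\to e$ of $k$ steps leads to $e$. On the region ahead of all of them, define
$$\psi_e=\rho_*^{-k}\sum_{f\in\mathcal D_k}\mathcal H_fw_f .$$
Ahead of any edge $f$ we have $\sum_{f'\to f}\mathcal H_{f'}w_{f'}=\rho_*\mathcal H_fw_f$. So the definitions for different $k$ agree. Their regions exhaust the cover, and $\rho_*\psi_e=\sum_{f\to e}\psi_f$.

Let $\psi^v$ be the sum of the $\psi_f$ over the edges $f$ with head $v$. Its trace on $\Omega_v$ is $(Ew)_i$. Moreover $\psi^v=\rho_*\psi_e+\psi_{\bar e}$ and $\psi^{v'}=\psi_e+\rho_*\psi_{\bar e}$, which gives (4.6). ∎

## 5. Optimal transmission operators for the asynchronous method

**THEOREM 5.1.** *In the setting of Section 2, every consistent method satisfies $\rho_{\rm as}(T)\ge\rho_*$. The Schwarz method with $\Lambda=\Lambda_*$ satisfies $\rho_{\rm as}(T_*)=\rho_*<1$. In particular, it converges for every admissible schedule.*

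*Proof.* By (4.6), $\psi^v\le\rho_*^{-1}\psi^{v'}$ for adjacent vertices. Hence $\|\psi^v|_{v'}\|_\infty\le\rho_*^{-k}$ whenever $v'$ is within distance $k$ of $v$. Fix a block maximum norm and apply (4.1) $k$ times to $\psi^v$. This gives
$$\|u^*\|\le\|T\|^k\rho_*^{-k}\max_{\|z\|_\infty\le1}\|z\|.$$
Letting $k\to\infty$ shows that $\|T\|\ge\rho_*$.

Conversely, $E$ is block diagonal and $\hat T$ is nonnegative, so $\rho_{\rm as}(T_*)=\rho_{\rm as}(\hat T)\le\rho(\hat T)$. ∎

**REMARK 5.2.** The lower bound survives certain global corrections. Give each processor auxiliary variables that every processor may read, and add processors that hold and read only auxiliary variables. Suppose that the enlarged method is linear, and that processor $i$ returns $(u_i,0)$ whenever the matching conditions of Definition 2.1 hold and all auxiliary inputs vanish. The same proof, applied to the pairs $(\psi^v|_{v'},0)$, gives $\rho_{\rm as}\ge\rho_*$.

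This covers coarse corrections driven only by the mismatch between each new local solution and the neighboring data from which it was computed. It does not cover coarse problems assembled from other information.

## 6. Spectral radius of $\hat T$

**THEOREM 6.1.** *For all $p\ge3$ and $n\ge1$, with $\ell=3+\log n$,*
$$c\,(p^2\log\ell+\ell)\le\frac1{1-\rho_*}\le C\,(p^2\log\ell+\ell).$$

The proof uses three energy estimates, which are established in Appendix A.

**LEMMA 6.2.**

(a) *$S\le\kappa L$, where $\kappa=C\ell\ge1$.*

(b) *$L[u]\le C(p^2\log\ell+\ell)\,S[u]$ for all $u\in Y_+$.*

(c) *There is a diagonal matrix $Z$ that commutes with $\Pi$, satisfies $0\le Z\le CL$, and whose entries on each interface have sum at least $c\log\ell$.*

*Proof of Theorem 6.1.* *The upper bound.* Let $0<\lambda<1$ and $\nu=(1-\lambda)/(1+\lambda)$. As quadratic forms, $Q_\lambda=S-\nu L$ on $Y_+$ and $Q_\lambda=S-\nu^{-1}L$ on $Y_-$. Suppose that $\nu<c/(p^2\log\ell+\ell)$. By (a) and (b), $Q_\lambda$ is then positive definite on $Y_+$ and negative definite on $Y_-$. It is therefore nonsingular, with exactly $N/2$ positive eigenvalues. Since $Q_{\rho_*}$ is singular, the upper bound follows.

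*The bound $\varepsilon\le C/\ell$.* We may assume that $n$ is large. In one square, number the nodes of the two sides at a corner by $s=1,\dots,n$, starting from that corner. Impose zero values on the other two sides. Let $S_\pm y$ be the flux on the first side for the data $(y,\pm y)$. By symmetry, the flux on the second side is $\pm S_\pm y$. Both matrices are positive definite. Let $S_+y=\mu^2S_-y$, with $y\neq0$ and $\mu>0$ minimal.

The two nodes numbered $s$ are joined by an L-shaped path of $2s$ links, which we call a *hook*. The $n$ hooks are disjoint. Consider the test vector $z_s=\log(n/s)$. The function equal to $z_s$ on hook $s$ has energy at most $C\sum_ss^{-1}\le C\ell$. Any function with data $(z,-z)$ has energy at least $\sum_s(2z_s)^2/(2s)\ge c\ell^3$. Hence $\mu\le C/\ell<1$.

The harmonic function with data $(1+\mu)y$ and $(1-\mu)y$ has fluxes $\mu(1+\mu)S_-y$ and $-\mu(1-\mu)S_-y$. Put $\lambda=(1-\mu)/(1+\mu)$. Place rotated copies of this function, multiplied by $1,\lambda,\lambda^2,\dots$, on the successive squares of a fan with edges $e_0\to e_1\to\cdots$. Values and fluxes match on the sides between these squares.

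The absolute value of the resulting function, extended by zero, is subharmonic ahead of $e_0$ and tends to zero at infinity. The maximum principle gives $\hat T_{e_1e_0}|y|\ge\lambda|y|$ entrywise. This holds for all four edges of a cycle around a cross point, so $\rho_*\ge\lambda\ge1-C/\ell$.

*The dependence on $p$.* Let $\varphi\in Y_+$ be the trace of $\sin(\pi x_1/(pn))\sin(\pi x_2/(pn))$. Then $S[\varphi]\le C$. Since $\varphi\ge1/2$ on at least $cp^2$ interfaces, (c) gives $Z[\varphi]\ge cp^2\log\ell$.

Let $\eta=C_1/(p^2\log\ell)$, where $C_1$ is a large absolute constant. If $\eta>1/(8\kappa)$, then $p^2\log\ell\le C\ell$, and the previous step completes the proof. Otherwise put $\lambda=1-\eta$. For $z\in Y_-$, let
$$u=\varphi+z,\qquad\xi=(I-\lambda\Pi)u=\eta\varphi+(1+\lambda)z .$$
Then $u=(\xi+2\lambda\varphi)/(1+\lambda)$, and $L[\xi]\ge cZ[\xi]\ge c\eta^2Z[\varphi]$. Using (a), we obtain
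$$Q_\lambda[u]\le2S[\varphi]+\Big(2\kappa-\frac1{2\eta}\Big)L[\xi]\le C-c\,\eta\,p^2\log\ell<0 .$$
Thus $Q_\lambda\le0$ on the span of $\varphi$ and $Y_-$, and $Q_\lambda$ has fewer than $N/2$ positive eigenvalues. By the first step, $Q_{\lambda'}$ must be singular for some $\lambda'\in[\lambda,1)$. Hence $\varepsilon\le\eta$. ∎

## 7. Synchronous speed of asynchronously convergent methods

Theorems 5.1 and 6.1 leave one possibility open. A method might converge for every schedule, be slow for the worst ones, and still be fast when there are no delays. We now bound its speed in that case too.

**THEOREM 7.1.** *In the setting of Section 2, let $T$ be consistent and asynchronously convergent, and let $K$ be as in Lemma 3.1. Suppose that, for some $A,m\ge1$,*
$$\|T^k\|_\infty\le A\,2^{-k/m}\qquad\text{for all }k\ge0. \tag{7.1}$$
*Then*
$$(m+\ell)\,\log\!\big(AN\min\{K,N^{n^3}\}\big)\ge c\,p^2\log\ell. \tag{7.2}$$

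The idea is that $u^*$, the slowest mode of the optimal method, is almost a fixed vector of $T$ in the norm (3.1). Two lemmas are needed.

**LEMMA 7.2.** *If $v$ is ahead of $e$, at distance $k$ from its head, then $\|\psi_e|_v\|_\infty\le N(1-1/\kappa)^k$.*

*Proof.* Lemma 6.2(a) gives $B\le\kappa\Sigma$. By (4.4),
$$\Sigma^{1/2}(I+\Pi\hat T)\Sigma^{-1/2}=\Sigma^{1/2}B^{-1}\Sigma^{1/2}\ge\kappa^{-1}I .$$
This symmetric matrix has identity matrices as its $n\times n$ diagonal blocks. Each off-diagonal block therefore has spectral norm at most $1-1/\kappa$. So every $\hat T_{fe}$ contracts by this factor in the norms defined by $\Sigma$. Multiply these blocks along the path from $e$ to $v$. The claim follows from (4.3), the bound $\|w\|_\infty\le1$, and the maximum principle. ∎

**LEMMA 7.3.** *Assume that $\rho_*\ge1/2$, and let $v$ lie over $i$. Every $z\in Y_i$ is a finite sum $\sum_fc_f\,\psi_f|_v$, over edges $f$ that have $v$ ahead of them, with $\sum_f|c_f|\le N^{Cn^3}\|z\|_\infty$.*

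The proof is given in Appendix B.

*Proof of Theorem 7.1.* By Theorem 6.1, it suffices to bound the left side of (7.2) below by $c/\varepsilon$. We may assume that $\varepsilon\le1/2$. We work in the norm (3.1).

*Step 1: a maximum principle.* Let $\psi$ be harmonic on the cover. Let $V$ be a finite set of vertices, and $\partial V$ the set of its outside neighbors. We claim that
$$\max_{v\in V}\|\psi|_v\|\le\max_{v\in\partial V}\|\psi|_v\|. \tag{7.3}$$
Iterate the right side of (4.1) on $V$, starting from zero, with the values on $\partial V$ held equal to those of $\psi$. Since $\|T\|\le1$, all iterates obey the bound (7.3). They converge to $\psi$, because $T$ is a strict contraction in some other block maximum norm.

*Step 2: a bound for the functions $\psi_e$.* Put
$$a=\|u^*\|,\qquad b=\max\Big\{a,\ \sup_{v\text{ ahead of }e}\|\psi_e|_v\|\Big\}.$$
The supremum is finite, since $0\le\psi_e\le1$ ahead of $e$. By (3.1), $\|z\|\le\|z\|_\infty$ and $1\le2NKa$. Together with Lemma 7.3, this gives
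$$\|z\|\le Db\,\|z\|_\infty\quad(z\in Y),\qquad D=\min\{2NK,N^{Cn^3}\}. \tag{7.4}$$
Let $d=\lceil\kappa\log(4ND)\rceil$. If $\varepsilon(d+1)>1/8$, then $\ell\log(ND)\ge c/\varepsilon$, and we are done. So assume that $\varepsilon(d+1)\le1/8$, which implies $\rho_*^{-d-1}\le8/7$.

By Lemma 7.2 and (7.4),
$$\|\psi_e|_v\|\le b/4\quad\text{if $v$ is ahead of $e$, at distance at least $d$ from its head.} \tag{7.5}$$
Now let $v$ be behind $e$, at distance $d$ from its tail $v_0$. Let $f_1,\dots,f_d$ be the edges of the path from $v_0$ to $v$. Repeated use of (4.6) gives
$$\rho_*\psi_e=\psi^{v_0}-\psi_{\bar e}=\rho_*^{-d}\psi^v-(1-\rho_*^2)\sum_{j=1}^d\rho_*^{-j}\psi_{f_j}-\psi_{\bar e}.$$
The vertex $v$ is ahead of each $f_j$, and (7.5) applies to $\bar e$. Hence
$$\|\psi_e|_v\|\le\tfrac87\big(a+2\varepsilon d\,b+\tfrac14b\big)\le\tfrac87a+\tfrac47b .$$
Apply (7.3) to the set of vertices at distance less than $d$ from an endpoint of $e$. In view of (7.5), the last bound then holds for every $v$ ahead of $e$. Thus $b\le\frac87a+\frac47b$, that is, $b\le\frac83a$.

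*Step 3: an almost fixed vector.* Let $v$ lie over $i$. By (4.1) and Lemma 4.3,
$$(Tu^*-u^*)_i=\sum_{v'}T_{vv'}\,(\psi^{v'}-\psi^v)|_{v'} .$$
If $e$ leads from $v$ to $v'$, then (4.6) gives
$$\rho_*(\psi^{v'}-\psi^v)=(1-\rho_*^2)\psi_e-\varepsilon\psi^{v'}.$$
Therefore $\|Tu^*-u^*\|\le\frac87\varepsilon(2b+a)\le8\varepsilon a$. Since $\|T\|\le1$,
$$\|T^ku^*\|\ge(1-8\varepsilon k)\,a\qquad\text{for all }k\ge0 .$$
Take $k=\lfloor1/(16\varepsilon)\rfloor$. As $\varepsilon\le1/16$, we have $k\ge1/(32\varepsilon)$. By (7.4), $\|T^ku^*\|_\infty\ge1/(6D)$. Now (7.1) gives $m\log(6AD)\ge c/\varepsilon$, which proves (7.2). ∎

Since $N\le4p^2n$, the theorem has the following consequence, in which $K$ no longer appears.

**COROLLARY 7.4.** *Fix $n\ge1$ and $\gamma>0$. There is a constant $c(n,\gamma)>0$ such that every consistent, asynchronously convergent method that satisfies (7.1) with $A\le p^\gamma$ has*
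$$m\ge c(n,\gamma)\,\frac{p^2}{\log p}.$$

Without the requirement of asynchronous convergence, much faster methods exist. Estimates of the following kind for Robin methods go back to [17]. We prove the form that we need in Appendix C.

**PROPOSITION 7.5.** *The Robin method with $\alpha=1/(p\sqrt n)$ satisfies (7.1) with $A=6N$ and $m\le Cp\sqrt n$.*

This parameter, multiplied by the subdomain width, is $\sqrt n/p$. Its dependence on $p$ is close to the empirical law in [11]. Fix $n$ and let $p$ be large. By Corollary 7.4, this method fails to converge for some admissible schedule, and so does every other consistent method that satisfies the same error bound.

## 8. Conclusion

For the cell-centered five-point scheme on a nonoverlapping $p\times p$ decomposition, we have identified transmission operators with the best worst-case asynchronous convergence factor, and we have found the order of that factor in both $p$ and $H/h$. For fixed $H/h$, a consistent stationary method cannot have both an $O(p)$ synchronous iteration count, in the sense of Proposition 7.5, and convergence for all admissible schedules. To obtain both, one must restrict the schedules or leave the class of Definition 2.1.

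The proofs use harmonic functions that branch at the cross points. They do not apply to overlaps that contain a neighborhood of each cross point, such as those analyzed in [11]. We leave that case open.

## Appendix A. Proof of Lemma 6.2

*Local inequalities.* For a function $U$ on the nodes of a square $\Omega_v$, let $\bar U_v$ be its mean over the cell centers, and put $\|U\|_{1,v}^2=\mathcal E_v(U)+\bar U_v^2$. Fix a corner $o$. Let $r$ be the distance to $o$ and $t=\log(4n/r)$, so that $1\le t\le\ell$ at all nodes. Put $W_v(U)=\sum_{x\in\Omega_v}U(x)^2/r^2$. Then
$$\sum_{x\in\Omega_v}\frac{U(x)^2}{r^2t^2}\le C\|U\|_{1,v}^2, \tag{A.1}$$
$$W_v(U)\le C\mathcal E_v(U)\quad\text{if $U$ vanishes on a side ending at }o. \tag{A.2}$$

Estimate (A.1) is the grid form of Leray's inequality [12], which states that
$$\int\frac{u^2}{r^2\log^2(R/r)}\le4\int|\nabla u|^2\qquad\text{for }u\in H_0^1(\{r<R\}).$$
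To transfer it, reflect the cell values evenly across the sides and interpolate bilinearly. By the extension theorem and Poincaré's inequality, the interpolant has an extension in $H^1_0(\{r<4n\})$ with energy at most $C\|U\|_{1,v}^2$. Each squared cell value is at most $C$ times the integral of the squared interpolant over that cell.

Estimate (A.2) is Hardy's inequality $\sum a_s^2/s^2\le4\sum(a_s-a_{s-1})^2$, $a_0=0$, on the grid lines orthogonal to the side. In both estimates, a side node is controlled by the adjacent center and the link between them.

Suppose that $U$ is defined on two squares that share a side ending at $o$. Apply (A.2) to the difference of $U$ and its mirror image in that side. Since $\bar U_v^2\le2W_v(U)$, we obtain
$$|W_v^{1/2}-W_{v'}^{1/2}|^2+|\bar U_v-\bar U_{v'}|^2\le C(\mathcal E_v+\mathcal E_{v'}). \tag{A.3}$$
Likewise, $\bar U_v^2\le C\mathcal E_v$ if $\Omega_v$ has a side on the physical boundary.

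Now let $U$ be finitely supported on a branch, which we root at its first square. Since $p\ge3$, every vertex of $G$ has degree at least two, and no two vertices of degree two are adjacent. So each vertex of the branch has at least two grandchildren. Compare $\bar U_v$ with the average of the means at two of them. By (A.3), $\|\bar U\|_2\le2^{-1/2}\|\bar U\|_2+C\mathcal E(U)^{1/2}$. Hence
$$\sum_v\|U\|_{1,v}^2\le C\mathcal E(U). \tag{A.4}$$

*Proof of (a).* Let $U$ be a finitely supported extension of $u_e$ ahead of $e$. Let $v_0$ be the head of $e$, and let $o$ be an endpoint of $\Gamma_e$. We claim that $W_{v_0}(U)\le C\ell\,\mathcal E(U)$.

If $o\in\partial\Omega$, this follows from (A.2). Otherwise the branch contains a fan $v_0,v_1,\dots$ around $o$. By (A.4), some $j\le\ell$ satisfies $\|U\|_{1,v_j}^2\le C\mathcal E(U)/\ell$. Then (A.1) gives $W_{v_j}\le C\ell\,\mathcal E(U)$. Applying (A.3) to the $j$ steps from $v_j$ to $v_0$, with the Cauchy–Schwarz inequality, proves the claim.

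On $\Omega_{v_0}$ put $\chi=d_2/(d_1+d_2)$, where $d_1$ is the distance to $\Gamma_e$ and $d_2$ is the distance to the other three sides. Along a link, $\chi$ changes by at most $C/r$, where $r$ is the distance to the nearer endpoint of $\Gamma_e$. The claim therefore gives $\mathcal E_{v_0}(\chi U)\le C\ell\,\mathcal E(U)$. The function $\chi U$ equals $u_e$ on $\Gamma_e$ and vanishes on the other sides. Add these functions over the interfaces of a subdomain, of which there are at most four. Dirichlet's principle and (4.2) give (a).

*Proof of (b).* Let $e$ enter subdomain $i$, and let $U$ be the harmonic function on $\Omega_i$ with trace $u_i$. Put $\beta_i=0$ if $\Omega_i$ touches $\partial\Omega$, and $\beta_i=\bar U_i$ otherwise. Then $V=U-\beta_i$ satisfies $\|V\|_{1,i}^2\le C\mathcal E_i(U)$.

For each endpoint $o$ of $\Gamma_e$, let $\omega_o=(1-r/n)_+$. These two functions add up to one on $\Gamma_e$, and $\omega_o$ vanishes on the sides that do not end at $o$. We extend $\omega_oV$ and $\omega_o\beta_i$ to the branch ahead of $e$.

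If $o\in\partial\Omega$, then $\beta_i=0$. We use $\omega_oV$ on the first square and zero elsewhere. By (A.1) and $rt\le Cn$, its energy is at most $C\|V\|_{1,i}^2$.

If $o$ is a cross point, let $\vartheta\ge0$ be the angle on the fan, measured from $\Gamma_e$. Continue $V$ along the fan by successive reflections. We use the functions
$$\omega_o\,(1-\vartheta/\ell)_+V\qquad\text{and}\qquad\beta_i\,\omega_o\,(1-\vartheta/t)_+,$$
extended by zero outside the fan. Both cutoff factors change by at most $C/(rt)$ along a link. The first function is supported on $O(\ell)$ squares, so its energy is at most $C\ell\|V\|_{1,i}^2$ by (A.1).

For the second function, consider the dyadic shell in which $r$ is of order $2^{-j}n$. It contains at most $Cr^2(1+j)$ links of the support, and it contributes at most $C\beta_i^2/(1+j)$ to the energy. There are $O(\ell)$ shells. By (4.2),
$$L_e[u_e]\le C\big(\ell\,\mathcal E_i(U)+\beta_i^2\log\ell\big).$$
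For $u\in Y_+$, summing (A.3) along the rows of subdomains gives $\sum_i\beta_i^2\le Cp^2S[u]$. This proves (b).

*Proof of (c).* On each interface choose an endpoint $o$ that is a cross point, and number the nodes from $o$. For both orientations of the interface, give node $s$ the entry $Z_s=1/(s\log(4n/s))$. The sum of these entries is at least $c\log\ell$.

Let $U$ be a finitely supported extension of $y$ ahead of $e$. The hooks numbered $s$ in the fan around $o$ form an infinite path that starts at node $s$. These paths are disjoint, and $Z_s\le C/(rt)$ on path $s$. If $U_0=y_s,U_1,\dots$ are the values along it, then
$$Z_sy_s^2=Z_s\sum_k(U_k^2-U_{k+1}^2)\le\sum_k(U_k-U_{k+1})^2+Z_s^2\sum_kU_k^2 .$$
Sum over $s$, and use (A.1), (A.4), and (4.2). ∎

## Appendix B. Proof of Lemma 7.3

*Step 1: every entry of $w$ is at least $N^{-Cn^2}$.* Let $U$ be the vector of cell-center values of the local harmonic functions with traces $u^*$. Then $\max U\ge1/8$. Let $A_5$ be the five-point matrix on $\Omega$, and put $P=I-A_5/8$. This matrix is nonnegative.

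The function $\psi^v$ is harmonic and equals $U$ on $\Omega_v$. By (4.6), it is at least $\rho_*U$ on the adjacent squares. Hence $U\ge\rho_*PU$.

With $M=pn$, the eigenvalues of $P$ are
$$1-\tfrac12\sin^2\frac{j\pi}{2M}-\tfrac12\sin^2\frac{j'\pi}{2M},\qquad1\le j,j'\le M .$$
They are nonnegative. The largest is at least $1-C/M^2$, and it exceeds the others by at least $c/M^2$. Its unit eigenvector has entries at least $cM^{-3}$. Thus, for some $k\le CM^2\log M$, all entries of $P^k$ are at least $M^{-C}$.

Theorem 6.1 and $\rho_*\ge1/2$ give $\rho_*^k\ge M^{-Cn^2}$. Therefore $\min U\ge N^{-Cn^2}$. It follows that each subdomain is entered by some edge $e$ with $\|w_e\|_\infty\ge N^{-Cn^2}$.

Every edge $f$ that leaves this subdomain can be reached from $e$ by a nonbacktracking path of bounded length. This is clear unless $f=\bar e$. In that case, take a $3\times3$ block of subdomains that contains the edge. With the edge deleted, the block is still connected and contains a cycle. Go to this cycle, around it, and back. All entries of the nonzero blocks of $\hat T$ are at least $8^{-2n}$, so the claim follows from $\hat Tw=\rho_*w$.

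*Step 2: disjoint paths.* Fix an edge $e$ with head $v$. Let $x_1,\dots,x_n$ be the cell centers behind $e$ that are adjacent to $\Gamma_e$, in order. We construct disjoint paths from these points into the branch behind $e$.

Suppose that several paths enter a square from the left, in distinct rows. The path in row $s$ may go straight, turn down in column $s$, or turn up in column $n+1-s$. The paths remain disjoint if their exits, from the lowest path to the highest, respect the order bottom, right, top.

At least every second square has two or more further interfaces. In each such square we send one extreme path to one interface and the remaining paths to another. A path ends once it crosses an interface alone. We obtain edges $f_1,\dots,f_n$, directed toward $e$, such that path $s$ leads to $\Gamma_{f_s}$ and the branches behind the $f_s$ are disjoint. The total length of the paths is at most $Cn^3$.

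*Step 3: a determinant.* Let $f$ be $e$ or one of the $f_s$, and put $y=\psi_f|_{\Gamma_e}$. Behind $e$, define $g_{f,e}=\psi_f-\mathcal H_{\bar e}y$. Since $\psi_f=\mathcal H_ey$ ahead of $e$, the flux balance on $\Gamma_e$ gives
$$2g_{f,e}(x_s)=(\Sigma_ey)_s. \tag{B.1}$$

Truncate the branch behind $e$ at depth $R$. Let $g^R_{f,e}$ be harmonic there, equal to $\psi_f$ on the cut sides behind $f$, and zero on the rest of the boundary. On the other cut sides, $\psi_f$ tends to zero uniformly as $R\to\infty$, by Lemma 7.2. Hence $\psi_f-g^R_{f,e}\to\mathcal H_{\bar e}y$, that is, $g^R_{f,e}\to g_{f,e}$.

These facts hold for every edge $e$, so in particular $g_{f,f}\ge0$ for every $f$. By (B.1), (4.3), and Step 1, there is a center $\zeta_s$ behind $f_s$ and adjacent to $\Gamma_{f_s}$ with $g_{f_s,f_s}(\zeta_s)\ge N^{-Cn^2}$. We prolong path $s$ to $\zeta_s$ along the first layer of cells.

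We now use Fomin's identity [8]. Let $\pi_1,\dots,\pi_n$ be independent random walks on a finite network, started at distinct interior nodes $x_s$ and stopped at the boundary. Let $z_1,\dots,z_n$ be distinct boundary nodes, and let $\mathrm{Hit}(x,z)$ be the probability that a walk from $x$ stops at $z$. Then
$$\det[\mathrm{Hit}(x_s,z_{s'})]=\sum_\sigma\operatorname{sgn}(\sigma)\,\Pr\big\{\pi_s\text{ stops at }z_{\sigma(s)}\text{ for all }s,\ \ \pi_{s'}\cap\mathrm{LE}(\pi_s)=\emptyset\text{ for }s<s'\big\},$$
where $\sigma$ runs over the permutations and $\mathrm{LE}$ denotes chronological loop erasure.

We apply this to the truncated branch, with transition probabilities proportional to the link weights, and with $z_s$ on a cut side behind $f_s$. The truncated branch is a topological disc, and $\Gamma_e$ and the cut sides lie on its boundary. In each term of the sum, the loop-erased paths are disjoint. By planarity only one permutation can occur, and by Step 2 it is the identity. The determinant is therefore at least the probability that the walks are pairwise disjoint and that each $\pi_s$ stops at $z_s$.

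Multiply by $\prod_s\psi_{f_s}(z_s)$ and sum over $z_1,\dots,z_n$. Keep only those walks that follow the prescribed paths to the points $\zeta_s$ and afterwards do not return to $\Gamma_{f_s}$. Each prescribed step has probability at least $1/8$. Letting $R\to\infty$, we obtain
$$\det[g_{f_{s'},e}(x_s)]\ge8^{-Cn^3}\prod_sg_{f_s,f_s}(\zeta_s)\ge N^{-Cn^3}.$$

*Step 4: conclusion.* Let $X$ be the matrix with columns $\psi_{f_s}|_{\Gamma_e}$. Its entries lie in $[0,1]$. By (B.1) and $\Sigma_e\le4I$, we have $\det X\ge N^{-Cn^3}$. By Cramer's rule, every $y_e\in\mathbb R^n$ equals $X\mathbf c$ with $\|\mathbf c\|_1\le N^{Cn^3}\|y_e\|_\infty$. Ahead of $e$ we then have $\mathcal H_ey_e=\sum_s\mathbf c_s\psi_{f_s}$.

Finally, by Lemma 4.1, every $z\in Y_i$ is the trace of $\sum_e\mathcal H_ey_e$, summed over the edges with head $v$, where $y=\Sigma^{-1}Bz$. By (4.3), $\|y\|_\infty\le N^C\|z\|_\infty$. ∎

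## Appendix C. Proof of Proposition 7.5

In this appendix $\|\cdot\|$ is the Euclidean norm, vectors may be complex, and $u_\pm$ are the components of $u$ in $Y_\pm$. On each side of $\Omega_i$, summation along grid lines and Poincaré's inequality give $\sum_x|U_i(x)-\bar U_i|^2\le Cn\mathcal E_i(U_i)$. Comparing the means along the rows of subdomains, we obtain
$$\|u\|^2\le Cp^2\big(nS[u]+\|u_-\|^2\big). \tag{C.1}$$

In the variable $g=(S+\alpha I)u$, the iteration matrix is $F=\Pi(\alpha I-S)(\alpha I+S)^{-1}$. It satisfies $\|g\|^2-\|Fg\|^2=4\alpha S[u]$, so $\|F\|\le1$. We claim that, for a small absolute constant $\delta$,
$$\|(F-zI)g\|\ge\delta\alpha\|g\|\qquad\text{whenever }|z|=1. \tag{C.2}$$

Changing signs in a checkerboard pattern turns $F$ into $-F$, so we may assume that $\operatorname{Re}z\ge0$. Suppose that $\|g\|=1$ and that $r=Fg-zg$ has norm less than $\delta\alpha$. Then $S[u]\le\delta/2$. Put $x=\alpha u$ and $q=Su$, so that $g=x+q$ and $\|q\|^2\le2S[u]\le\delta$.

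The number $\nu=(1-z)/(1+z)$ is purely imaginary, and $|\nu|\le1$. The equation $\Pi(x-q)=z(x+q)+r$ reads
$$q_+=\nu x_+-\frac{r_+}{1+z},\qquad x_-=\nu q_--\frac{r_-}{1+z}.$$
Thus $\|x_+\|\ge1-3\sqrt\delta$, and
$$\langle q,x\rangle=\nu\big(\|x_+\|^2-\|q_-\|^2\big)+O(\delta\alpha).$$
The left side is real. Hence $|\nu|\le C\delta\alpha$ and $\|x_-\|\le C\delta\alpha$. Since $\alpha^2p^2n=1$, (C.1) gives $\|x\|^2\le C\delta$. This is a contradiction for small $\delta$, and (C.2) follows.

For a unit vector $g$, put $y_j=\min\{j,2k-j\}F^jg$ for $0\le j\le2k$, and $y_j=0$ otherwise. Parseval's identity and (C.2) give
$$ck^3\|F^{2k}g\|^2\le\sum_j\|y_j\|^2\le(\delta\alpha)^{-2}\sum_j\|y_{j+1}-Fy_j\|^2\le2k(\delta\alpha)^{-2}.$$
So $\|F^m\|\le1/2$ for some $m\le C/\alpha$, and $\|F^k\|\le2\cdot2^{-k/m}$ for all $k$. Returning to the variable $u$ and to the maximum norm costs a factor of at most $3\sqrt N/\alpha\le3N$. ∎
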